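\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
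\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}

\title{Lifted functionals and the cost of volatility \\ in mean field games with controlled common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cerenzia and Palmer represent mean field equilibria by lifted functionals, which are continuous in the path of the common noise for the uniform norm. When players control their exposure to several common noises, one expects L\'evy areas to rule this out. We study the question for games without drift whose running and terminal costs are convex, displacement monotone, and have Lipschitz first and second derivatives in the state. If the volatility $\alpha$ costs $\frac12\tr[(\alpha-\bar a)^\top R(\alpha-\bar a)]$ with $R$ positive definite, then the equilibrium is a Lipschitz function of the present value of the noise and of its past in $L^2$, in every dimension and on every horizon. Conversely, suppose there are $k\geq2$ common noises and the volatility cost is smooth, with bounded and uniformly positive Hessian and a minimizer of rank $k$. Unless it has the above form up to an additive constant, some game in this class has an equilibrium with no continuous lifted functional.
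\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks which costs of volatility allow a mean field game with controlled common noise to be described one noise path at a time.

The question comes from the work of Cerenzia-Palmer \cite{CP}. They write the distribution of players as $\mu_t=\hat\mu(t,\bW^0,W^0_t)$, where the \emph{lifted functional} $\hat\mu$ depends continuously on the strict past and on the present value of the common noise. For additive noise this rests on a flow transformation condition: a change in the present value translates the population. In Section 7 of \cite{CP} the players control the coefficient of the common noise. The authors propose a compensated HJB equation for general data and solve a one-dimensional linear-quadratic example. In that example all players choose the same deterministic volatility, so the noise is additive at equilibrium.

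With nonlinear data the optimal volatility depends on a player's position and on the population, and the flow transformation condition is lost. With two or more noises, even the existence of $\hat\mu$ is in doubt. The solution of a stochastic differential equation is continuous in the driving path when its vector fields commute (Doss \cite{Doss}, Sussmann \cite{Suss}), and in general not otherwise (McShane \cite{McS}). Here the vector fields are produced by the equilibrium, so their commutation cannot be assumed.

We prove that a Lipschitz lifted functional nevertheless exists when the volatility cost is
\begin{equation}\label{quad}
c(\alpha)=\tfrac12\tr\big[(\alpha-\bar a)^\top R\,(\alpha-\bar a)\big]+\text{const},\qquad \alpha\in\RR^{d\times k},
\end{equation}
with $\bar a\in\RR^{d\times k}$ and $R\in\RR^{d\times d}$ symmetric positive definite. The state has no drift, the individual noise is additive and may be degenerate, and the other costs are convex, displacement monotone and regular (Definition \ref{def:adm}). We also prove a converse. If $k\geq2$, then among smooth costs with bounded, uniformly positive Hessian and a minimizer of rank $k$, only \eqref{quad} gives a continuous lifted functional in all such games. Even the quadratic cost $\frac12\sum_j r_j|\alpha_j-\bar a_j|^2$, where $\alpha_j$ is the exposure to the $j$th noise, fails as soon as two of the weights $r_j>0$ differ.

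Existence of equilibria with controlled common noise is known. Barrasso-Touzi \cite{BT} study weak solutions of games with common noise and controlled diffusion. Under displacement monotonicity, strong equilibria are obtained from the maximum principle; see Ahuja-Ren-Yang \cite{ARY}, Jackson-Tangpi \cite{JT} and Bayraktar-Horikawa \cite{BH}. These methods give the equilibrium as a measurable function of the noise. The master equations of Mou-Zhang-Zhou \cite{MZZ1,MZZ2} allow control of the individual volatility, while the common noise is absent or uncontrolled. Friz-Gasteratos-Horst-Theodorakopoulos \cite{FGHT} and Bayraktar-He-Yu-Yuan \cite{BHYY} develop pathwise mean field games in which the noise is a rough path, so that its area is part of the data.

Our change of variables comes from martingale transport. For a single agent driven by one Brownian motion, a Legendre transform linearizes the problem with quadratic volatility cost. See Loeper \cite{Loe}, Backhoff-Veraguas, Beiglb\"ock, Huesmann and K\"allblad \cite{BBHK}, and the recent papers \cite{Al,HL} on Schr\"odinger-Bass bridges. Our games have an interaction and a second, uncontrolled noise, and the transformed equation remains nonlinear. What survives is that the common noise becomes additive.

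\subsection*{Conceptual Overview}

Let $dX_t=\sigma\,dW_t+\alpha_t\,dW^0_t$ be the state, $f$ the running cost and $u_t$ the value function. The adjoint process $Y_t=\partial_xu_t(X_t)$ satisfies
\[
dY_t=-\partial_xf\,dt+Z_t\,dW_t+Z^0_t\,dW^0_t,\qquad Z^0_t=-\nabla c(\alpha_t).
\]
Suppose that $X_t$ and $Y_t$ are smooth functions of the present value $y$ of the noise. Then $\partial_yX=\alpha$ and $\partial_yY=-\nabla c(\alpha)$. So $\nabla c$ has to map Jacobian matrices to Jacobian matrices, which is a severe restriction when $k\geq2$.

The cost \eqref{quad} meets it, because $\nabla c(\alpha)=R(\alpha-\bar a)$. Taking $R=I$, the sum $P=X+Y$ solves
\begin{equation}\label{Pintro}
dP_t=-\partial_xf\,dt+\big(I+\partial^2_{xx}u_t(X_t)\big)\sigma\,dW_t+\bar a\,dW^0_t.
\end{equation}
Thus the flow transformation condition holds for the law of $P$. Monotonicity lets us recover $X$ from $P$, as in Minty's parametrization of a monotone graph \cite{Min}.

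The difficulty is that \eqref{Pintro} contains the Hessian of the solution of a degenerate, fully nonlinear stochastic HJB equation. To solve \eqref{Pintro} for each noise path, we show that this Hessian is Lipschitz in the state and in the measure. For the converse, we place a small group of players far from the rest and design costs under which their volatility can be any matrix.

\subsection*{Reader's Guide}

Section \ref{sec:not} fixes notation and gives a necessary condition for a continuous lifted functional. Section \ref{sec:prob} formulates the game and constructs its equilibrium. Section \ref{sec:reg} proves the Hessian estimate. Section \ref{sec:quad} uses it to build the lifted functional (Theorem \ref{thm:lift}). Section \ref{sec:gen} proves the converse (Theorem \ref{thm:rigid}) and states the resulting characterization. It can be read directly after Section \ref{sec:prob}.

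\section{Notation and technical preliminaries}\label{sec:not}

We work on a product space $\Omega^0\times\Omega^1$. The first factor is the Wiener space of a $k$-dimensional Brownian motion $\bW^0$. The second is the product of the unit interval and the Wiener space of a $d$-dimensional Brownian motion $\bW$. Its filtration $(\cF^1_t)$ is generated by the coordinate in the unit interval and by $\bW$. The conditional law $\cL(X|\bW^0)$ is the law of $X(\omega^0,\cdot)$ on $\Omega^1$.

We write $\Omega=D([0,T];\RR^k)$ for the c\`adl\`ag paths with the uniform norm, $\cW_2$ for the Wasserstein distance on $\cP_2=\cP_2(\RR^d)$, and $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$. Matrices carry the Frobenius inner product, and $\alpha_j$ is the $j$th column of $\alpha$.

\subsection*{Lifted functionals and a symmetry condition}

\begin{defn}
Following \cite{CP}, a map $\hat\mu$ on $[0,T]\times\Omega\times\RR^k$ is a \emph{lifted functional} if $\hat\mu(t,\omega,y)$ depends on $\omega$ only through its restriction to $[0,t)$. An adapted flow of probability measures $(\mu_t)$ on $\Omega^0$ \emph{has a continuous lifted functional} if there is such a map, with values in probability measures, such that for every $t$:
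\begin{enumerate}
\item $\mu_t=\hat\mu(t,\bW^0,W^0_t)$ almost surely;
\item $(\omega,y)\mapsto\hat\mu(t,\omega,y)$ is continuous for weak convergence.
\end{enumerate}
\end{defn}

The \emph{compensated time derivative} of a real lifted functional is
\[
D^y_{t,\omega}\hat\varphi(t,\omega,y)=\lim_{\epsilon\downarrow0}\epsilon^{-1}\big[\hat\varphi(t+\epsilon,\omega1_{[0,t)}+y1_{[t,T]},y)-\hat\varphi(t,\omega,y)\big].
\]

The next lemma uses the classical device of adding small, fast loops to the noise.

\begin{lemma}\label{lem:area}
Let $(\mu_t)$ have weakly continuous paths and a continuous lifted functional. Suppose that
\[
dF_t=b_t\,dt+\sum_jH^j_t\,dW^{0,j}_t,\qquad dH^j_t=b^j_t\,dt+\sum_lH^{jl}_t\,dW^{0,l}_t,
\]
where each of $F_t,b_t,H^j_t,b^j_t,H^{jl}_t$ is a bounded, weakly continuous function of $(t,\mu_t)$. Then, almost surely, $H^{jl}_t=H^{lj}_t$ for all $t$.
\end{lemma}

\begin{proof}
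It is enough to treat the indices $1$ and $2$. Put
\[
\gamma_t=n^{-1/2}\big((\cos nt-1)e_1+(\sin nt)e_2\big),
\]
and let a superscript $n$ denote composition with the shift $\omega^0\mapsto\omega^0+\gamma$. By the Cameron-Martin theorem, the shift preserves null sets, and the shifted processes satisfy the same equations with $dW^0+\dot\gamma\,dt$ in place of $dW^0$.

Since $\gamma\to0$ uniformly, $\mu^n_t\to\mu_t$ almost surely for each $t$. So all the shifted processes converge boundedly to the original ones. The equation for $F^n$ then gives
\[
\sum_j\int_0^tH^{j,n}_s\dot\gamma^j_s\,ds\longrightarrow0\quad\text{in }L^2.
\]
Integrating by parts, the left side equals
\[
\sum_j\Big(H^{j,n}_t\gamma^j_t-\int_0^t\gamma^j_sb^{j,n}_s\,ds\Big)-\sum_{j,l}\int_0^t\gamma^j_sH^{jl,n}_s\,dW^{0,l}_s-\sum_{j,l}\int_0^t\gamma^j_s\dot\gamma^l_sH^{jl,n}_s\,ds.
\]
All terms but the last tend to zero. The products $\gamma^j\dot\gamma^l$ are bounded by $2$. They converge weakly to $\frac12$ for $(j,l)=(1,2)$, to $-\frac12$ for $(j,l)=(2,1)$, and to zero otherwise. Hence $\int_0^t(H^{12}_s-H^{21}_s)\,ds=0$ for every $t$, and the integrand is continuous.
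\end{proof}

\subsection*{Stochastic integrals as operators}

Fix a starting time $t$. For $r\in[t,T]$, let $\cF_r$ be generated by $\cF^1_r$ and the increments of $\bW^0$ on $[t,r]$, and write $\EE_r=\EE[\,\cdot\,|\cF_r]$. Let $\varrho=dr+\delta_T$ on $[t,T]$. For $p\geq2$, let $\HH^p$ and $\LL^p$ be the spaces of progressive processes, with values in $\RR^{d\times k}$ and $\RR^d$ respectively, normed by
\[
\|\alpha\|_{\HH^p}^p=\EE\Big(\int_t^T|\alpha_r|^2dr\Big)^{p/2},\qquad\|G\|_{\LL^p}^p=\EE\int|G_r|^p\,\varrho(dr).
\]
We use the second norm for matrices too. Set
\[
\cI\alpha=\int_t^T\alpha_s\,dW^0_s,\qquad(\cT\alpha)_r=\int_t^r\alpha_s\,dW^0_s.
\]
The map $\cI:\HH^2\to L^2$ is an isometry. Its adjoint picks out the $\bW^0$-integrand in the martingale representation of a random variable. The adjoint of $\cT:\HH^2\to\LL^2$ is $\cT^*G=\cI^*\int G\,d\varrho$. Equivalently,
\begin{equation}\label{bsde}
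Y_r=\EE_r\int_{[r,T]}G\,d\varrho\quad\text{solves}\quad dY_r=-G_r\,dr+Z_r\,dW_r+(\cT^*G)_r\,dW^0_r
\end{equation}
for some square integrable $Z$. By the inequalities of Doob and Burkholder-Davis-Gundy, these four operators are bounded between the corresponding spaces of exponent $p\in[2,\infty)$, uniformly in $t$.

Finally, we recall a standard fact. If $S$ is a Lipschitz map of a Hilbert space to itself and $\langle Sa-Sa',a-a'\rangle\geq\kappa\|a-a'\|^2$ with $\kappa>0$, then $S$ is a bijection and $S^{-1}$ is $\kappa^{-1}$-Lipschitz. We call such a map $\kappa$-monotone.

\section{Problem formulation}\label{sec:prob}

We take Problem 3 of \cite{CP}, drop its linear drift, and allow general dimensions and costs. Fix $T>0$ and any matrix $\sigma\in\RR^{d\times d}$. Throughout, the volatility cost satisfies
\begin{equation}\label{cass}
c\in C^\infty(\RR^{d\times k}),\qquad\kappa I\leq D^2c\leq\kappa^{-1}I\quad\text{for some }\kappa>0.
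\end{equation}

\begin{defn}\label{def:adm}
A pair of continuous costs $f(t,x,\mu)$, $g(x,\mu)$ is \emph{admissible} if there is a constant $L$ such that each of $h=g$ and $h=f(t,\cdot,\cdot)$ has the following properties.
\begin{enumerate}
\item It is convex and $C^2$ in $x$, and $|h(0,\mu)|\leq L(1+\int|x|^2d\mu)$.
\item The derivatives $\partial_xh$ and $\partial^2_{xx}h$ are continuous in all variables and $L$-Lipschitz in $(x,\mu)\in\RR^d\times\cP_2$.
\item It is displacement monotone: for all square integrable $\xi,\xi'$,
\[
\EE\big[\big(\partial_xh(\xi,\cL(\xi))-\partial_xh(\xi',\cL(\xi'))\big)\cdot(\xi-\xi')\big]\geq0.
\]
\end{enumerate}
\end{defn}

No derivative in $\mu$ is assumed. We write $h_r=f(r,\cdot,\cdot)$ for $r<T$ and $h_T=g$. Until Section \ref{sec:gen}, constants $C$ depend only on $d,k,T,\sigma,c$ and $L$.

\medskip
\noindent{\bf Problem:} Given a starting time $t$, a state $\xi\in L^2(\cF^1_t)$ and an adapted flow $(\mu_r)$ on $\Omega^0$, we first
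\[
\text{minimize}\qquad\EE\Big[\int_t^T\big(c(\alpha_r)+f(r,X_r,\mu_r)\big)dr+g(X_T,\mu_T)\Big]
\]
over $\alpha\in\HH^2$, where
\[
dX_r=\sigma\,dW_r+\alpha_r\,dW^0_r,\qquad X_t=\xi.
\]
The flow is an \emph{equilibrium} if the optimal state satisfies $\mu_r=\cL(X_r|\bW^0)$ for all $r$.
\medskip

The cost is convex and differentiable in $\alpha$. So $\alpha$ is optimal exactly when
\begin{equation}\label{foc}
\nabla c(\alpha)+\cT^*\big[\partial_xh(X,\mu)\big]=0.
\end{equation}
The adjoint process $Y$ is given by \eqref{bsde} with $G=\partial_xh(X,\mu)$.

The next proposition is the usual monotonicity argument; compare \cite{ARY,JT,GMMZ}. We prove it because we need the constant in \eqref{short} to be independent of $(x,m)$.

\begin{prop}\label{prop:eq}
Let $(f,g)$ be admissible.
\begin{enumerate}
\item[(i)] For each $(t,\xi)$ there is a unique equilibrium. It depends only on $m=\cL(\xi)$, and we denote it by $\mu^{t,m}$. Against this flow, a player starting at $x\in\RR^d$ has a unique optimal state $X^{t,x,m}$. For $r\in[t,T]$,
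\begin{align}
\EE\big[|X^{t,x,m}_r-X^{t,x',m'}_r|^2+\cW_2^2(\mu^{t,m}_r,\mu^{t,m'}_r)\big]&\leq C\big(|x-x'|^2+\cW_2^2(m,m')\big),\label{lip}\\
\EE\big[|X^{t,x,m}_r-x|^2+\cW_2^2(\mu^{t,m}_r,m)\big]&\leq C(r-t).\label{short}
\end{align}
\item[(ii)] Let $X$ be either the equilibrium state or $X^{t,x,m}$, and let $\mu=\mu^{t,m}$. After time $r$, the pair $(X,\mu)$ equals $(X^{r,x',m'},\mu^{r,m'})$ evaluated at $(x',m')=(X_r,\mu_r)$. In particular,
\[
Y_r=\cU(r,X_r,\mu_r),\qquad\text{where}\quad\cU(t,x,m):=Y^{t,x,m}_t.
\]
\item[(iii)] The field $\cU$ is continuous, is Lipschitz in $(x,m)$ uniformly in $t$, and is the gradient in $x$ of the value function. The map $\xi\mapsto\cU(t,\xi,\cL(\xi))$ is monotone on $L^2$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $S(\alpha)$ be the left side of \eqref{foc} with $\mu=\cL(X|\bW^0)$. For two controls with the same initial state, the states differ by $\delta X=\cT\delta\alpha$. Thus
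\[
\langle\delta S,\delta\alpha\rangle\geq\kappa\|\delta\alpha\|_{\HH^2}^2+\EE\int\delta G\cdot\delta X\,d\varrho\geq\kappa\|\delta\alpha\|_{\HH^2}^2,
\]
by displacement monotonicity applied for each fixed $\omega^0$. The map $S$ is Lipschitz, so it has a unique zero. The same holds when the flow is held fixed, by convexity in $x$.

We may solve these equations in the smaller filtration generated by the initial state and the Brownian increments after $t$. By \eqref{bsde}, the result is also a solution in the full filtration. Hence the equilibrium flow depends only on $m$, and $Y^{t,x,m}_t$ is deterministic.

Changing $\xi$ changes $S(\alpha)$ by at most $C\|\delta\xi\|_{L^2}$, and so moves its zero by at most $C\|\delta\xi\|_{L^2}$. With an optimal coupling this gives \eqref{lip} for the flows. The same reasoning for the individual equation gives it for the states.

For \eqref{short}, let $\alpha'$ vanish on $[t,r]$ and then follow the equilibrium control started at time $r$ from $\xi+\sigma(W_r-W_t)$. Its state and its flow $\mu'$ do not depend on the increments of $\bW^0$ on $[t,r]$. So the second term of \eqref{foc} vanishes on that interval, and
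\[
S(\alpha')=\nabla c(0)1_{[t,r]}.
\]
Therefore $\|\alpha-\alpha'\|_{\HH^2}\leq C\sqrt{r-t}$. This bounds the second term of \eqref{short}. It also shows that $\EE\,\cW_2^2(\mu_s,\mu'_s)\leq C(r-t)$ for all $s$.

Now let the individual player use zero control on $[t,r]$ and then respond optimally to $\mu'$. For this control and the flow $\mu'$, the left side of \eqref{foc} is again $\nabla c(0)1_{[t,r]}$. With $\mu$ in place of $\mu'$ it has norm at most $C\sqrt{r-t}$. So this control is within $C\sqrt{r-t}$ of the optimal one, which bounds the first term of \eqref{short}.

(ii) Fix the increments of $\bW^0$ on $[t,r]$. By Fubini's theorem and \eqref{bsde}, the equilibrium equation restricted to $[r,T]$ becomes the equilibrium equation started at time $r$ from $X_r$. If we also fix the variables generating $\cF^1_r$, then \eqref{foc} becomes the individual equation started from the point $X_r$. The claim follows from uniqueness.

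(iii) The Lipschitz bound follows from \eqref{lip}. Continuity in time follows from \eqref{short} and
\[
\cU(t,x,m)=\EE\Big[\cU(r,X_r,\mu_r)+\int_t^r\partial_xf(s,X_s,\mu_s)\,ds\Big].
\]
The individual cost is jointly convex in $(x,\alpha)$. By \eqref{foc}, $\cU$ is a subgradient of the value function, and being continuous it is the gradient. Finally, for the equilibria started from $\xi$ and $\xi'$ we have $\delta\xi=\delta X-\cT\delta\alpha$, so \eqref{foc} gives
\[
\EE[\delta Y_t\cdot\delta\xi]=\EE\int\delta G\cdot\delta X\,d\varrho+\big\langle\nabla c(\alpha)-\nabla c(\alpha'),\delta\alpha\big\rangle\geq0.\qedhere
\]
\end{proof}

\section{Regularity of the value function}\label{sec:reg}

In this section and the next, $c$ has the form \eqref{quad}. The substitution $x\mapsto R^{1/2}x$ preserves admissibility, so in the proofs we take $R=I$.

We begin with the linearization of \eqref{foc}. Let $A$ be a progressive process of symmetric matrices with $0\leq A\leq LI$, and let $v\in\RR^d$. The functional
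\[
\eta\longmapsto\|\eta\|_{\HH^2}^2+\EE\int J\cdot AJ\,d\varrho,\qquad J=v+\cT\eta,
\]
has a unique minimizer on $\HH^2$, characterized by
\begin{equation}\label{lin}
\eta+\cT^*(AJ)=0.
\end{equation}
The minimizer is linear in $v$, so $M^Av:=\EE\int AJ\,d\varrho$ defines a matrix $M^A$.

\begin{lemma}\label{lem:lin}
The matrix $M^A$ is symmetric, the minimum equals $v\cdot M^Av$, and $0\leq M^A\leq L(1+T)I$. If $J'$ corresponds to $(A',v')$, then
\begin{equation}\label{dual}
v'\cdot(M^A-M^{A'})v=\EE\int J'\cdot(A-A')J\,d\varrho.
\end{equation}
Moreover, there is $p\in(2,4]$, independent of $t$ and $A$, such that $\|J\|_{\LL^p}\leq C|v|$.
\end{lemma}

\begin{proof}
By \eqref{lin},
\[
\EE\int J'\cdot AJ\,d\varrho=v'\cdot M^Av-\langle\eta',\eta\rangle.
\]
Taking $A'=A$ gives the symmetry and the value of the minimum. The competitor $\eta=0$ gives the upper bound. Subtracting the same identity with the primes exchanged gives \eqref{dual}.

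For the last claim we use the interpolation argument of Meyers \cite{Mey}. The operator $S=I+\cT^*A\cT$ is self-adjoint on $\HH^2$, with spectrum in $[1,K]$ for a constant $K>1$. So
\[
\mathcal N=\cI(I-S/K)\cI^*
\]
has norm at most $1-1/K$ on $L^2$, and norm at most $C$ on $L^4$. By the Riesz-Thorin theorem, its norm on $L^p$ is at most $1-1/(2K)$ for some $p\in(2,4]$ that depends only on these bounds. Equation \eqref{lin} gives
\[
\cI\eta=\mathcal N\cI\eta-K^{-1}\cI\cT^*(Av).
\]
Summing the Neumann series yields $\|\cI\eta\|_{L^p}\leq C|v|$. Since $J_r=v+\EE_r\cI\eta$, the claim follows.
\end{proof}

\begin{thm}\label{thm:hess}
Let $c$ have the form \eqref{quad} and let $(f,g)$ be admissible. Then $\cM=\partial_x\cU$ exists, is bounded and continuous, and
\[
|\cM(t,x,m)-\cM(t,x',m')|\leq C\big(|x-x'|+\cW_2(m,m')\big).
\]
\end{thm}

\begin{proof}
Write $X=X^{t,x,m}$, $\mu=\mu^{t,m}$ and $A=\partial^2_{xx}h(X,\mu)$, and define $\cM(t,x,m)=M^A$. If $A'$ corresponds to $(x',m')$, then \eqref{lip} gives
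\begin{equation}\label{Adiff}
\|A-A'\|_{\LL^2}\leq C\big(|x-x'|+\cW_2(m,m')\big).
\end{equation}
By \eqref{dual}, the Lipschitz bound will follow once $J$ is bounded in $\LL^4$. We reach this exponent in three steps.

\emph{Step 1: H\"older continuity.} Let $q=p/(p-2)\geq2$ and $\vartheta=2/q$. For any $A,A'$ as in Lemma \ref{lem:lin}, H\"older's inequality in \eqref{dual} gives
\[
|M^A-M^{A'}|\leq C\|A-A'\|_{\LL^q}\leq C\|A-A'\|_{\LL^2}^{\vartheta}.
\]
So $\cM$ is $\vartheta$-H\"older in $(x,m)$, uniformly in $t$.

Now subtract the equations \eqref{foc} for $x$ and $x'$, with the same $m$. The difference solves \eqref{lin} with $v=x'-x$ and with coefficient
\[
\bar A=\int_0^1\partial^2_{xx}h\big(X+s(X'-X),\mu\big)\,ds.
\]
Hence $\cU(t,x',m)-\cU(t,x,m)=M^{\bar A}(x'-x)$. Since $\|\bar A-A\|_{\LL^2}\leq C|x'-x|$, it follows that $\cM=\partial_x\cU$.

\emph{Step 2: the Hessian along the optimal path.} Put $M_r=\cM(r,X_r,\mu_r)$ and let $|v|=1$. Fixing the past in \eqref{lin}, as in Proposition \ref{prop:eq}(ii), gives
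\begin{equation}\label{MJ}
\EE_r\int_{[r,T]}AJ\,d\varrho=M_rJ_r.
\end{equation}
Take expectations and use $\EE J_r=v$ to get
\[
\big(\cM(t,x,m)-\cM(r,x,m)\big)v=\EE\Big[\big(M_r-\cM(r,x,m)\big)J_r+\int_t^rA_sJ_s\,ds\Big].
\]
By Step 1 and \eqref{short}, the right side is at most $C(r-t)^{\vartheta/2}$ in norm. So $\cM$ is uniformly H\"older in time too. Hence $M$ has continuous paths, and Proposition \ref{prop:eq} gives
\begin{equation}\label{osc}
\EE_r|M_{r'}-M_r|\leq C(r'-r)^{\vartheta/2},\qquad t\leq r\leq r'\leq T.
\end{equation}

In the linear problem started at time $r$, one competitor uses zero control until $r'$ and the minimizer afterwards. Comparing costs shows that
\[
\Sigma_r=v\cdot\Big(M_r+\int_t^rA_s\,ds\Big)v
\]
is a submartingale. It is continuous, bounded and nonnegative. It\^o's formula for $\Sigma^2$ and \eqref{osc} therefore give
\[
\EE_r\big[\langle\Sigma\rangle_{r'}-\langle\Sigma\rangle_r\big]\leq\EE_r\big[\Sigma_{r'}^2-\Sigma_r^2\big]\leq C(r'-r)^{\vartheta/2}.
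\]
By polarization in $v$, $M$ is a continuous semimartingale. Let $\Theta_j$ be the $W^{0,j}$-integrand of its martingale part, and write $|\Theta|^2=\sum_j|\Theta_j|^2$. Then
\begin{equation}\label{bmo}
\EE_r\int_r^{r'}|\Theta_s|^2ds\leq C(r'-r)^{\vartheta/2}.
\end{equation}
Next compare the $W^{0,j}$-integrands of the two sides of \eqref{MJ}. By \eqref{bsde} and \eqref{lin} we find $-\eta_j=\Theta_jJ+M\eta_j$. As $M\geq0$, this implies
\begin{equation}\label{feedback}
|\eta|\leq|\Theta|\,|J|.
\end{equation}

\emph{Step 3: the fourth moment.} We follow the usual argument for linear equations with coefficients small in BMO; see \cite{DT}. Fix an interval $[r,r']$, let $\epsilon$ be the right side of \eqref{bmo}, and suppose $J_r\in L^4$. For $s\in[r,r']$ set
\[
J^*_s=\sup_{[r,s]}|J|,\qquad\Lambda_s=\int_r^s|\eta_u|^2du,\qquad\zeta_s=\EE_s\int_s^{r'}|\Theta_u|^2du\leq\epsilon.
\]
We may stop $J$ when $|J-J_r|+\Lambda$ reaches $n$ and let $n\to\infty$ at the end, so all moments below may be assumed finite. By \eqref{feedback} and integration by parts,
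\[
\EE_s[\Lambda_{r'}-\Lambda_s]\leq\EE_s\Big[(J^*_s)^2\zeta_s+\int_s^{r'}\zeta_u\,d(J^*_u)^2\Big]\leq\epsilon\,\EE_s\big[(J^*_{r'})^2\big].
\]
Consequently
\[
\EE\Lambda_{r'}^2=2\,\EE\int_r^{r'}(\Lambda_{r'}-\Lambda_s)\,d\Lambda_s\leq2\epsilon\,\EE\big[(J^*_{r'})^2\Lambda_{r'}\big],
\]
so $\|\Lambda_{r'}\|_{L^2}\leq2\epsilon\|J^*_{r'}\|_{L^4}^2$. The Burkholder-Davis-Gundy inequality now gives
\[
\|J^*_{r'}\|_{L^4}\leq\|J_r\|_{L^4}+C\sqrt\epsilon\,\|J^*_{r'}\|_{L^4}.
\]
Thus $\|J^*_{r'}\|_{L^4}\leq2\|J_r\|_{L^4}$ whenever $r'-r$ is below a threshold independent of $(t,x,m)$. Iterating over a partition of $[t,T]$ yields $\|J\|_{\LL^4}\leq C$. Together with \eqref{dual} and \eqref{Adiff}, this proves the theorem.
\end{proof}

\begin{rem}
The process $M$ plays the role of the solution of the stochastic Riccati equation, and the identity behind \eqref{feedback} is the feedback formula of that theory (Tang \cite{Tang}). The additional information we need is the smallness in \eqref{bmo}, which comes from Step 1.
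\end{rem}

\section{Mean field game with a quadratic volatility cost}\label{sec:quad}

The variable in which the common noise is additive is
\[
\pi(t,x,m)=x+R^{-1}\cU(t,x,m).
\]

\begin{thm}\label{thm:lift}
Let $d,k\geq1$, let $c$ have the form \eqref{quad}, let $(f,g)$ be admissible, and let $X_0\in L^2(\cF^1_0)$. There is a jointly continuous lifted functional $\hat X$, with $\hat X(t,\omega,y)\in L^2(\cF^1_t)$, such that $\hat X$ and its law $\hat\mu$ have the following properties.
\begin{enumerate}
\item[(i)] The equilibrium started from $(0,X_0)$ is given, almost surely, by
\[
X_t=\hat X(t,\bW^0,W^0_t),\qquad\mu_t=\hat\mu(t,\bW^0,W^0_t).
\]
\item[(ii)] For all $\omega,\omega'\in\Omega$ and $y,y'\in\RR^k$,
\begin{equation}\label{mainlip}
\|\hat X(t,\omega,y)-\hat X(t,\omega',y')\|_{L^2}\leq C\big(|y-y'|+\|\omega-\omega'\|_{L^2(0,t)}\big).
\end{equation}
The same bound holds for $\hat\mu$ in $\cW_2$. It also holds, uniformly in $x$, for the gradient $\cU(t,x,\hat\mu)$ and the Hessian $\cM(t,x,\hat\mu)$ of the value function.
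\item[(iii)] Let $\hat\nu$ be the image of $\hat\mu$ under $\pi=\pi(t,\cdot,\hat\mu)$. It satisfies the flow transformation condition: $\hat\nu(t,\omega,y)$ is the translate of $\hat\nu(t,\omega,0)$ by $\bar ay$. For $\varphi\in C_c^\infty(\RR^d)$ and $t<T$,
\begin{equation}\label{forward}
D^y_{t,\omega}\langle\varphi,\hat\nu\rangle=\int\Big(\tfrac12\tr\big[(\partial_x\pi\,\sigma)(\partial_x\pi\,\sigma)^\top D^2\varphi(\pi)\big]-R^{-1}\partial_xf\cdot\nabla\varphi(\pi)\Big)\,\hat\mu(dx).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
We take $R=I$.

\emph{Step 1: the equation for $P=X+Y$.} Let $(X,Y,\mu)$ be the equilibrium. We first show that the $\bW$-integrand of $Y$ is
\begin{equation}\label{Zid}
Z_r=\cM(r,X_r,\mu_r)\sigma.
\end{equation}
Since $\cU$ is only Lipschitz in the measure, we argue without It\^o's formula. Let $r'=r+\delta$, and let $\Delta$ denote increments over $[r,r']$. By Theorem \ref{thm:hess},
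\[
Y_{r'}=\cU(r',X_r,\mu_{r'})+\cM(r',X_r,\mu_r)\Delta X+E,
\]
where
\[
|E|\leq C|\Delta X|\min\big\{1,|\Delta X|+\cW_2(\mu_{r'},\mu_r)\big\}.
\]
Multiply on the right by $\Delta W^\top$ and apply $\EE_r$. The first term contributes zero, because $\Delta W$ is independent of $\cF_r$ and $\bW^0$ jointly. The second contributes $\delta\,\cM(r',X_r,\mu_r)\sigma$. By \eqref{short}, $\|\Delta X\|_{L^2}\leq C\delta^{1/2}$, and the minimum has $L^4$ norm at most $C\delta^{1/4}$. So $E$ contributes $O(\delta^{5/4})$ in $L^1$.

On the other hand, \eqref{bsde} gives
\[
\EE_r\big[Y_{r'}\Delta W^\top\big]=\EE_r\int_r^{r'}Z_s\,ds+O(\delta^{3/2})\quad\text{in }L^1.
\]
Dividing by $\delta$ and using Lebesgue's differentiation theorem proves \eqref{Zid} for almost every $r$.

By \eqref{foc}, the $\bW^0$-integrand of $Y$ is $\bar a-\alpha$. Adding the equations for $X$ and $Y$ therefore gives
\begin{equation}\label{Peq}
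dP_r=-\partial_xf(r,X_r,\mu_r)\,dr+\big(I+\cM(r,X_r,\mu_r)\big)\sigma\,dW_r+\bar a\,dW^0_r.
\end{equation}

\emph{Step 2: the equation for a fixed path.} On $L^2(\cF^1_T)$ define
\[
\Phi_t(\xi)=\xi+\cU(t,\xi,\cL(\xi)).
\]
By Proposition \ref{prop:eq}(iii), $\Phi_t$ is $1$-monotone, so it has a $1$-Lipschitz inverse. The same is true on $L^2(\cF^1_t)$, so the inverse preserves this subspace. If $\xi=\Phi_t^{-1}(P)$, then
\[
\|\Phi_{t'}^{-1}(P)-\xi\|_{L^2}\leq\|\Phi_t(\xi)-\Phi_{t'}(\xi)\|_{L^2}.
\]
Hence the inverse is jointly continuous in $(t,P)$.

For $\omega\in\Omega$, consider on $\Omega^1$ the equation
\begin{equation}\label{path}
\begin{aligned}
\Pi_t&=\Phi_0(X_0)-\int_0^t\partial_xf(r,\xi_r,\cL(\xi_r))\,dr+\int_0^t\big(I+\cM(r,\xi_r,\cL(\xi_r))\big)\sigma\,dW_r,\\
\xi_r&=\Phi_r^{-1}(\Pi_r+\bar a\omega_r).
\end{aligned}
\end{equation}
By Theorem \ref{thm:hess}, both integrands are Lipschitz functions of $\Pi_r+\bar a\omega_r$ in $L^2$. Picard iteration gives a unique adapted solution $\Pi^\omega\in C([0,T];L^2)$. For two paths,
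\[
\|\Pi^\omega_t-\Pi^{\omega'}_t\|_{L^2}^2\leq C\int_0^t\big(\|\Pi^\omega_r-\Pi^{\omega'}_r\|_{L^2}^2+|\omega_r-\omega'_r|^2\big)\,dr.
\]
Define
\[
\hat X(t,\omega,y)=\Phi_t^{-1}(\Pi^\omega_t+\bar ay).
\]
Gronwall's lemma gives \eqref{mainlip}, which also shows that $\hat X$ is a lifted functional. It is jointly continuous because $\Pi^\omega$ and $\Phi^{-1}$ are continuous in time. The rest of (ii) follows from the Lipschitz bounds on $\cU$ and $\cM$.

\emph{Step 3: identification.} For almost every $\omega^0$, a stochastic integral against $\bW$ may be computed with $\omega^0$ held fixed. This is clear for simple integrands, and extends by It\^o's isometry and Fubini's theorem. By Proposition \ref{prop:eq}(ii) and continuity, $P_r(\omega^0,\cdot)=\Phi_r(X_r(\omega^0,\cdot))$ for all $r$. So \eqref{Peq} says that $(P-\bar aW^0)(\omega^0,\cdot)$ solves \eqref{path} with $\omega=\omega^0$. Uniqueness gives (i).

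Finally, $\hat\nu(t,\omega,y)$ is the law of $\Pi^\omega_t+\bar ay$, which is the flow transformation condition. For \eqref{forward}, put $\omega'=\omega1_{[0,t)}+y1_{[t,T]}$ and apply It\^o's formula to $\varphi(\Pi^{\omega'}_r+\bar ay)$ on $[t,t+\epsilon]$. The expected drift is continuous in $r$ on this interval, and at $r=t$ it equals the right side of \eqref{forward}.
\end{proof}

\begin{rem}
By \eqref{mainlip}, every uniform approximation of the common noise, inserted in \eqref{path}, gives an approximation of the equilibrium. No Wong-Zakai correction depends on how the approximation is chosen. We do not claim that $\hat\mu$ is differentiable in $y$, since the costs need not be differentiable in the measure.
\end{rem}

\subsection*{Comparison with the literature}

Take $d=k=1$, $R=1$, $f=0$ and $g=\frac{\bar q}{2}(x-s\bar\mu)^2$, where $\bar\mu$ is the mean, $\bar q\geq0$ and $s\leq1$. Then $\cU=\Gamma x+\Lambda^0\bar\mu$ with $\Gamma=\bar q$ and $\Lambda^0=-s\bar q$. The mean of $\hat\nu$ is $(1+\Gamma+\Lambda^0)\bar\mu$, so part (iii) gives
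\[
\partial_y\bar\mu=\frac{\bar a}{1+\Gamma+\Lambda^0}.
\]
This is the optimal volatility found in Section 7 of \cite{CP}. Its denominator is the derivative of $\Phi_t$ along translations.

Next take $R=I$, $\sigma=0$ and $f=0$, with $g$ nonlinear. Then $\Pi^\omega$ is constant, so $\hat\mu$ does not depend on $\omega$ and its compensator in the sense of \cite{CP} vanishes. Since $X$ is a martingale,
\[
\hat X(t,\omega,y)=\int_{\RR^k}\Phi_T^{-1}\big(P_0+\bar a(y+z)\big)\,\gamma_{T-t}(dz).
\]
Here $\gamma_{T-t}$ is the centered Gaussian law with covariance $(T-t)I$, and $P_0$ is determined by $\hat X(0,\omega,0)=X_0$. Without interaction, $\Phi_T^{-1}$ is the gradient of a convex function, and for $\bar a=I$ this is the Bass martingale of \cite{BBHK}. With interaction it is the resolvent of a monotone operator on $L^2$, which need not have a potential.

\section{Mean field game with a general volatility cost}\label{sec:gen}

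We return to a general cost satisfying \eqref{cass}. For a symmetric matrix $M>-\kappa I$ and $Q\in\RR^{d\times k}$, set
\[
\cH(M,Q)=\min_\alpha\Big\{c(\alpha)+\tfrac12\tr[\alpha^\top M\alpha]+\tr[Q^\top\alpha]\Big\}.
\]
The minimizer $\alpha^*(M,Q)$ is the unique solution of
\begin{equation}\label{astar}
\nabla c(\alpha)+M\alpha+Q=0.
\end{equation}
Both $\cH$ and $\alpha^*$ are smooth, by the implicit function theorem.

\begin{thm}\label{thm:rigid}
Let $k\geq2$, and fix any $T>0$ and $\sigma$. Suppose that $c$ satisfies \eqref{cass}, that its minimizer has rank $k$, and that $c$ is not of the form \eqref{quad}. Then there are an admissible pair $(f,g)$ and an initial law with smooth, compactly supported density whose equilibrium has no continuous lifted functional.
\end{thm}

\begin{proof}
We assume that all such equilibria have continuous lifted functionals, and deduce \eqref{quad}. The test games are built by choosing the value function first.

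\emph{Step 1: a value function.} Let $\lambda_t=\epsilon(1+T-t)$ and $a_t=\alpha^*(\lambda_tI,0)$. Fix $\epsilon>0$ so small that $a_0$ has rank $k$. Fix a point $e\in\RR^d$ with $|e|=4$, and choose smooth compactly supported functions as follows:
\begin{itemize}
\item $\rho:\RR^d\to\RR^d$ is supported in $B(0,1)$, and $\rho(x)=x$ on $B(0,\frac12)$;
\item $\theta:\RR^d\to\RR^d$ is supported in $B(e,1)$, and $\theta(x)=x$ on $B(e,\frac12)$;
\item $\psi:\RR^d\to[0,1]$ is supported in $B(e,3)$, and $\psi=1$ on $B(e,2)$;
\item $\chi:\RR\to[0,1]$ is supported in $(-2,2)$, and $\chi=1$ on $[-1,1]$;
\item $V:\RR^d\to\RR^d$ is arbitrary for now.
\end{itemize}
For large $N$, put $\psi_N(x)=N\psi(x/N)$ and $B_N=B(Ne,N)$, and define
\[
\Psi(\mu)=V\big(\langle\rho,\mu\rangle\big)\,\chi\big(\langle\psi_N,\mu\rangle\big),\qquad
U(t,x,\mu)=\frac{\lambda_t}{2}|x|^2+N\theta(x/N)\cdot\Psi(\mu).
\]

Let $\cC$ be the class of functions
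\[
\Xi(t,\mu)=\phi\big(t,\langle\psi_N,\mu\rangle,\langle\varphi_1,\mu\rangle,\dots,\langle\varphi_n,\mu\rangle\big),
\]
where each $\varphi_i$ is $\rho$ or a derivative of positive order of $\rho$ or $\psi_N$. The function $\phi$ must be smooth, independent of $N$, and zero when its second argument is at least $2$. Thus $\Psi\in\cC$. The derivatives of $\psi_N$ of positive order are bounded uniformly in $N$. So each $\Xi\in\cC$ is bounded and Lipschitz in $\mu$, uniformly in $N$. Since $\psi_N=N$ on $B_N$, we also have
\begin{equation}\label{mass}
\Xi(t,\mu)\neq0\quad\Longrightarrow\quad\mu(B_N)\leq2/N.
\end{equation}

All the test functions used in $\cC$ are constant on $B_N$. Suppose that $\mu_t$ is the conditional law of a population whose common volatility equals $a_t$ outside $B_N$. Then each of these test functions $\varphi$ satisfies
\[
d\langle\varphi,\mu_t\rangle=\tfrac12\tr\big[(\sigma\sigma^\top+a_ta_t^\top)\langle D^2\varphi,\mu_t\rangle\big]dt+\langle\nabla\varphi,\mu_t\rangle\cdot a_t\,dW^0_t.
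\]
By the ordinary It\^o formula,
\begin{equation}\label{Xi}
d\,\Xi(t,\mu_t)=\cG\Xi\,dt+\sum_j\cE_j\Xi\,dW^{0,j}_t,
\end{equation}
where the functions $\cG\Xi$ and $\cE_j\Xi$ belong to $\cC$ and do not depend on the volatility inside $B_N$. The operator $\cE_j$ is the derivative along translations of $\mu$ in the direction of the $j$th column of $a_t$. We write $\cE\Psi$ for the matrix with columns $\cE_j\Psi$.

\emph{Step 2: the costs.} Set
\[
M=\partial^2_{xx}U=\lambda_tI+O(1/N),\qquad Q=D\theta(x/N)^\top\cE\Psi,
\]
and define
\begin{equation}\label{fdef}
f=\frac\epsilon2|x|^2-N\theta(x/N)\cdot\cG\Psi-\frac12\tr[\sigma\sigma^\top M]-\cH(M,Q),\qquad g=U(T,\cdot,\cdot).
\end{equation}
We claim that $(f,g)$ is admissible for large $N$. The growth and Lipschitz conditions are clear. The last two terms of $f$ are a fixed smooth function of $(t,x/N,\Psi/N,\cE\Psi)$, with bounded derivatives on the relevant range. So each of $\partial_xf$ and $\partial_xg$ has the form
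\[
\epsilon x+D\theta(x/N)^\top\Xi(t,\mu)+r_N(t,x,\mu),
\]
where $\Xi\in\cC$ and $r_N$ has Lipschitz constant $O(1/N)$ in $(x,\mu)$. In particular, the Hessians in $x$ equal $\epsilon I+O(1/N)$, which gives convexity.

For monotonicity it is enough to show that the map $\xi\mapsto D\theta(\xi/N)^\top\Xi(t,\cL(\xi))$ has Lipschitz constant $O(N^{-1/2})$ on $L^2$. Take $\xi,\xi'$, and let $\Xi,\Xi'$ be the values at their laws. If both values vanish, there is nothing to prove. Otherwise we may assume $\Xi\neq0$, and we write the difference as
\[
D\theta(\xi/N)^\top(\Xi-\Xi')+\big(D\theta(\xi/N)-D\theta(\xi'/N)\big)^\top\Xi'.
\]
By \eqref{mass}, $\|D\theta(\xi/N)\|_{L^2}=O(N^{-1/2})$. So the first term has norm $O(N^{-1/2})\|\xi-\xi'\|_{L^2}$, and the second has norm $O(N^{-1})\|\xi-\xi'\|_{L^2}$. This proves the claim.

\emph{Step 3: the equilibrium.} The feedback $\alpha^*(M,Q)$ is bounded, is Lipschitz in $(x,\mu)$, and equals $a_t$ outside $B_N$. So the conditional McKean-Vlasov equation with this volatility has a unique strong solution, and its flow $(\mu_t)$ satisfies \eqref{Xi}.

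Let a player use any control $\alpha\in\HH^2$ against this flow. By \eqref{Xi} and \eqref{fdef}, the drift of
\[
U(t,X_t,\mu_t)+\int_0^t\big(c(\alpha_s)+f(s,X_s,\mu_s)\big)ds
\]
is
\[
c(\alpha_t)+\tfrac12\tr[\alpha_t^\top M\alpha_t]+\tr[Q^\top\alpha_t]-\cH(M,Q).
\]
This is nonnegative and vanishes for the feedback. The local martingale part is a martingale, because $\partial_xU$ has linear growth and $\sup_t|X_t|\in L^2$. So the feedback is optimal, and $(\mu_t)$ is the unique equilibrium.

\emph{Step 4: the symmetry condition.} Let $O=B(Ne,N/2)$ and $\tau=1-1/(2N)$. Take
\[
\mu_0=\tau m_1+(1-\tau)m_2,
\]
where $m_1$ and $m_2$ have smooth densities compactly supported in $B(0,\frac12)$ and $O$ respectively, and $m_1$ has mean zero. On the translate of $\mu_0$ by a small vector $z$, the function $\Psi$ equals $V(\tau z)$. Hence, at $(0,\mu_0)$,
\begin{equation}\label{jets}
\cE\Psi=\tau DV(0)a_0,\qquad\cE_l\cE_j\Psi=\tau^2D^2V(0)[a_0e_j,a_0e_l].
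\end{equation}
On $O$ the feedback does not depend on $x$. It equals $\beta(t,\mu):=\alpha^*(\lambda_tI,\cE\Psi)$.

Choose $\varphi\in C_c^\infty(O)$ equal to the coordinate $x_i$ near the support of $m_2$. We apply Lemma \ref{lem:area} to $F_t=\langle\varphi,\mu_t\rangle$, for which
\[
H^j=\langle\nabla\varphi,\mu_t\rangle\cdot\beta_j,\qquad
H^{jl}=\beta_j\cdot\langle D^2\varphi,\mu_t\rangle\beta_l+\langle\nabla\varphi,\mu_t\rangle\cdot\cE_l\beta_j.
\]
The lemma applies because these processes and the drifts are smooth functions of $t$ and of finitely many integrals of $C_c^\infty$ functions against $\mu_t$. The first term of $H^{jl}$ is symmetric, and $\langle\nabla\varphi,\mu_0\rangle$ is $1-\tau$ times the $i$th basis vector. As $i$ is arbitrary, we obtain
\begin{equation}\label{flat}
\cE_l\beta_j=\cE_j\beta_l\quad\text{at }(0,\mu_0).
\end{equation}
Differentiating \eqref{astar} gives
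\[
\cE_l\beta=-\big(D^2c(\beta)+\lambda_0I\big)^{-1}\cE_l\cE\Psi.
\]

\emph{Step 5: the algebra.} Fix any $\alpha\in\RR^{d\times k}$, $v\in\RR^d$ and $w\in\RR^k\setminus\{0\}$. Since $a_0$ has rank $k$, we can choose $V$ so that
\[
DV(0)a_0=-\nabla c(\alpha)-\lambda_0\alpha,\qquad D^2V(0)[a_0e_j,a_0e_l]=w_jw_l\,v.
\]
Let $N\to\infty$. By \eqref{jets}, at $(0,\mu_0)$ we have $\beta\to\alpha$ and $\cE_l\beta\to-w_lB$, where
\[
B=\big(D^2c(\alpha)+\lambda_0I\big)^{-1}(vw^\top).
\]
So \eqref{flat} gives $w_lB_j=w_jB_l$ for all $j,l$. This says that $B$ belongs to the subspace $E_w=\{v'w^\top:v'\in\RR^d\}$.

Thus $(D^2c(\alpha)+\lambda_0I)^{-1}$ leaves every $E_w$ invariant, and hence so does $D^2c(\alpha)$. Write $D^2c(\alpha)(vw^\top)=R_wvw^\top$. For linearly independent $w,w'$, linearity gives $R_w=R_{w+w'}=R_{w'}$. So $R_w=R(\alpha)$ does not depend on $w$. In terms of columns,
\[
\partial_{\alpha_j}\partial_{\alpha_l}c=\delta_{jl}R(\alpha)\qquad\text{on }\RR^{d\times k}.
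\]
Given $j$, choose $l\neq j$, which is possible because $k\geq2$. Then
\[
\partial_{\alpha_j}R=\partial_{\alpha_l}\big(\partial_{\alpha_j}\partial_{\alpha_l}c\big)=0.
\]
So $R$ is constant. It is symmetric and positive definite by \eqref{cass}, and $c$ has the form \eqref{quad}.
\end{proof}

Theorems \ref{thm:lift} and \ref{thm:rigid} together answer the question of the introduction.

\begin{thm*}[Characterization of the volatility cost]
Let $2\leq k\leq d$, and fix $T>0$ and $\sigma$. Let $c$ satisfy \eqref{cass} and have a minimizer of rank $k$. For the game of Section \ref{sec:prob}, the following are equivalent.
\begin{enumerate}
\item[(a)] For every admissible $(f,g)$ and every initial law in $\cP_2$, the equilibrium has a continuous lifted functional.
\item[(b)] For all such data, it has a lifted functional that is $\cW_2$-Lipschitz in $y$ and in $\omega\in L^2(0,t)$.
\item[(c)] The cost $c$ has the form \eqref{quad}.
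\end{enumerate}
\end{thm*}

\subsection*{Discussion of the hypotheses}

Some condition on the minimizer of $c$ is needed. If it is zero, then $\alpha\equiv0$ solves \eqref{foc} at equilibrium, and the flow is deterministic for every such cost. We have not classified the costs whose minimizer has rank strictly between $0$ and $k$. When $k=1$, Lemma \ref{lem:area} imposes no restriction, and we make no claim about nonquadratic costs.

Theorem \ref{thm:rigid} says that some admissible game fails, and others may not. For instance, if $f=0$ and $\partial_xg$ is linear in $(x,\bar\mu)$, then the equilibrium volatility is constant for every $c$. So the obstruction cannot be seen with a terminal cost of the linear-quadratic type used in \cite{CP}.

\subsection*{Comparison with the literature}

The link between continuity in the noise and commuting vector fields is classical for equations with given coefficients \cite{Doss,Suss,McS}, and Lemma \ref{lem:area} is a form of it. Theorem \ref{thm:rigid} turns that link into a condition on the data of the game. It shows that, for a general volatility cost, the compensated HJB equation in Section 7 of \cite{CP} cannot always be paired with a forward component that is continuous in the uniform norm. A pathwise theory for those costs needs a finer description of the noise, such as the rough paths used in \cite{FGHT,BHYY}.

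\end{document}
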